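# A SHORT PROOF OF THE I.I.D. REPRESENTATION FOR THE KAPLAN–MEIER ESTIMATOR OF NONPARAMETRIC RESIDUALS

Claude

*Autonomous unpublished manuscript*

Let $Y=m(X)+\sigma(X)\varepsilon$, with $\varepsilon$ independent of a bounded real covariate $X$, and let $Y$ be randomly right censored. Van Keilegom and Akritas (1999) showed that the Kaplan–Meier estimator computed from kernel-based residuals equals the distribution function of $\varepsilon$ plus an i.i.d. average, up to $o_P(n^{-1/2})$. Their result assumes smooth conditional distributions and an undersmoothing bandwidth, and it is uniform up to any point below the upper endpoint of the censored errors. We give a short, self-contained proof, under weaker assumptions and with an almost sure rate. Its only probabilistic tools are the inequalities of Bernstein and Hoeffding. It needs no entropy calculation and no derivative of any estimator.

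*Key words and phrases.* Asymptotic representation, Beran estimator, cross-fitting, residual distribution, right censoring.

## 1. Introduction

Suppose that

$$Y=m(X)+\sigma(X)\varepsilon, \tag{1.1}$$

with $\varepsilon$ independent of $X$, and that a censoring time $C$ is independent of $Y$ given $X$. The data are $n$ independent copies $(X_i,Z_i,\Delta_i)$ of $(X,Y\wedge C,I(Y\le C))$.

Van Keilegom and Akritas (1999), henceforth VKA, estimate $m$ and $\sigma$ from the conditional product-limit estimator of Beran (1981). They then form the Kaplan–Meier estimator $\hat F_e$ of the standardized residuals. Their main theorem (Theorem 3.1) is an i.i.d. representation of $\hat F_e$. The difficulty is that an observation helps to determine the curves from which its own residual is computed. VKA deal with this by placing the estimated curves in a Hölder ball and bounding the bracketing numbers of an associated class of indicators. This requires rates for the derivatives of the estimators and for the Hölder quotients of those derivatives. In all, they draw on nine auxiliary results proved in a separate report.

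The same method is used for uncensored data by Akritas and Van Keilegom (2001), Müller, Schick and Wefelmeyer (2007) and Neumeyer and Van Keilegom (2010). Other authors change the estimator. Müller, Schick and Wefelmeyer (2004) smooth the residual distribution function and use degenerate $U$-processes. Chown, Heuchenne and Van Keilegom (2018) average Beran estimators in a cure model.

We keep the estimator of VKA and, in the proof only, divide the sample into many interlaced folds. Deleting one fold moves the linearized curves by $o(n^{-1/2})$. The indicator of a residual is therefore squeezed between two indicators whose thresholds do not involve its fold. Given the other folds these indicators are independent, and Bernstein's inequality applies. In addition, one deterministic lemma linearizes both product-limit estimators, and the curves are needed only at the design points.

Several ingredients are borrowed.

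- Conditioning on the other folds is the standard argument for sample splitting [Schick (1986), Chernozhukov et al. (2018)].
- Chen, Syrgkanis and Austern (2022) use stability of a full-sample estimator in place of a Donsker condition, for finitely many moments and replacement of one observation.
- The small effect of deleting one of many folds is also used by Li, Ertefaie and van der Laan (2026), for the jackknife.
- Squeezing residual indicators by monotonicity is classical [Koul (2002)].
- The product-limit lemma combines the Duhamel equation [Gill and Johansen (1990)] with the partition argument of Lo and Singh (1986), which VKA also use.

Our contribution is to combine these ideas into an elementary proof of the whole theorem.

Section 2 contains the notation and assumptions, and Section 3 the results, including short derivations of the two applications considered by VKA. Auxiliary results are stated in Section 4 and proved in the Appendix. The main argument is in Section 5.

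## 2. Definitions and assumptions

Let $F(y|x)$ and $H(y|x)$ be the conditional distribution functions of $Y$ and $Z$, and let $H_1(y|x)=P(Z\le y,\Delta=1|x)$. With $E=(Z-m(X))/\sigma(X)$ in place of $Z$ we write $H_e(y|x)$ and $H_{e1}(y|x)$, or $H_e(y)$ and $H_{e1}(y)$ without conditioning. The distribution function of $\varepsilon$ is $F_e=1-S_e$, and that of $X$ is $F_X$. Lower case letters denote densities, a prime denotes $\partial/\partial y$ and a dot denotes $\partial/\partial x$. Throughout, $T$ is a fixed number with $H_e(T)<1$.

For a score function $J$, the location and scale are

$$m(x)=\int_0^1F^{-1}(s|x)J(s)\,ds,\qquad \sigma^2(x)=\int_0^1F^{-1}(s|x)^2J(s)\,ds-m^2(x). \tag{2.1}$$

The product-limit estimator for points $z_1\le\dots\le z_n$, with marks $\delta_j\in\{0,1\}$ and weights $w_j\ge0$ summing to one, is

$$1-\prod_{z_j\le y}\Big(1-\frac{\delta_jw_j}{w_j+\dots+w_n}\Big). \tag{2.2}$$

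Beran's estimator $\tilde F(\cdot|x)$ is (2.2) for the ordered $(Z_j,\Delta_j)$ with weights

$$W_j(x)=K\Big(\frac{x-X_j}{a}\Big)\Big/\sum_{i=1}^nK\Big(\frac{x-X_i}{a}\Big),$$

where $a=a_n$ is a bandwidth. Substituting $\tilde F$ in (2.1) gives $\hat m$ and $\hat\sigma$. Put $\hat E_i=(Z_i-\hat m(X_i))/\hat\sigma(X_i)$. Then $\hat F_e$ is (2.2) for the ordered $(\hat E_i,\Delta_i)$ with weights $1/n$, ties being ordered arbitrarily. The proof shows that almost surely all of this is well defined for large $n$.

As in VKA, define

$$\xi(z,\delta,y|x)=(1-F(y|x))\Big\{\frac{\delta I(z\le y)}{1-H(z|x)}-\int_{-\infty}^{y\wedge z}\frac{dH_1(s|x)}{(1-H(s|x))^2}\Big\},$$

and let $\xi_e(z,\delta,y)$ be the same expression in $F_e,H_e,H_{e1}$. Further, let

$$\begin{aligned}
\eta(z,\delta|x)&=\sigma(x)^{-1}\int\xi(z,\delta,t|x)J(F(t|x))\,dt,\\
\zeta(z,\delta|x)&=\sigma(x)^{-2}\int\xi(z,\delta,t|x)J(F(t|x))(t-m(x))\,dt,\\
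\gamma_1(y|x)&=\int_{-\infty}^y\frac{h_e(s|x)\,dH_{e1}(s)}{(1-H_e(s))^2}+\int_{-\infty}^y\frac{dh_{e1}(s|x)}{1-H_e(s)},\\
\gamma_2(y|x)&=\int_{-\infty}^y\frac{sh_e(s|x)\,dH_{e1}(s)}{(1-H_e(s))^2}+\int_{-\infty}^y\frac{d(sh_{e1}(s|x))}{1-H_e(s)}.
\end{aligned}$$

We use four assumptions.

**(B1)** $na^4\to0$ and $na^3/(\log n)^5\to\infty$. The kernel $K$ is a bounded density with mean zero and compact support. After rescaling $K$ and $a$, we take this support to lie in $[-1,1]$. The support $R_X$ of $X$ is a compact interval, on which $f_X$ is positive and Lipschitz.

**(B2)** The functions $m$ and $\sigma$ are Lipschitz and $\inf\sigma>0$. The function $J\ge0$ is Lipschitz, has integral one and vanishes outside $[s_0,s_1]$. There are $q_0<q_1$ with $F_e(q_0)<s_0$, $F_e(q_1)>s_1$ and $\sup_xH_e(q_1|x)<1$.

**(B3)** $H(y|x)$ and $H_1(y|x)$ have first and second derivatives in $x$, bounded uniformly in $(x,y)$.

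**(B4)** For $L=H_e$ and $L=H_{e1}$, the conditional density $l(y|x)$ exists and is differentiable in each argument, and $(1+|y|)(l+|\dot l|)+(1+y^2)|l'|$ is bounded.

We record three consequences. Here and below, $\lesssim$ and $O(\cdot)$ involve constants free of $n,i,x,y$, and $n$ is large.

First, $\varepsilon$ is independent of $(X,C)$, so

$$dH_{e1}(\cdot|x)\le dF_e,\qquad dF_e=\frac{S_e\,dH_{e1}}{1-H_e}\quad\text{where }H_e<1. \tag{2.3}$$

The second relation also links $F(\cdot|x)$ to $H(\cdot|x)$ and $H_1(\cdot|x)$.

Second, suppose $|t-y|\le\theta(1+|y|)$ with $\theta\le1/2$. Every $s$ between $y$ and $t$ has $1+|s|\ge(1+|y|)/2$. Hence (B4) and Taylor's formula give

$$L(t|x)-L(y|x)=(t-y)l(y|x)+O(\theta^2)=O(\theta). \tag{2.4}$$

Third, let $g(y)$ be $h_{e1}(y|x)$ or $yh_{e1}(y|x)$. By (B4), $|(g|g|)'|=2|gg'|\lesssim h_{e1}(\cdot|x)$. Since $(p-q)^2\le2\big|p|p|-q|q|\big|$ for real $p,q$, we obtain a variant of inequality (A.8) of VKA:

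$$|g(t)-g(s)|^2\lesssim|F_e(t)-F_e(s)|. \tag{2.5}$$

In particular $g$ has a limit at $-\infty$, which is zero because $h_{e1}(\cdot|x)$ is integrable. The last integrals in $\gamma_1$ and $\gamma_2$ therefore exist as improper integrals, and integration by parts produces no term at $-\infty$.

REMARK 2.1. The hypotheses of Theorem 3.1 of VKA imply (B1)–(B4). Their conditions $na^4\to0$ and $na^{3+2\delta}/\log a^{-1}\to\infty$ make $na^3$ grow at least like a power of $n$. Their (A6), with compactness of $R_X$, gives (B3) and (B4).

Only the existence of $q_0,q_1$ needs an argument. Put $q=F_e^{-1}(s_1)$. Their (A2)(i) gives $\sup_xH_e(q|x)<1$ and bounds $f_e\circ F_e^{-1}$ away from zero on $[s_0,s_1]$. As $h_e(y|x)$ is bounded, any $q_1$ slightly above $q$ will do. By (2.3), $f_e$ is continuous up to $q_1$ and vanishes at $-\infty$, so $f_e(F_e^{-1}(s))\to0$ as $s\downarrow0$. Thus $s_0>0$, and $q_0$ exists.

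We do not need their (A4) or (A6)(vii), and Theorem 3.1 below needs no smoothness of $K$.

## 3. Main results

### 3.1. The Kaplan–Meier estimator of the residuals

THEOREM 3.1. *Assume* (B1)–(B4). *Then*

$$\hat F_e(y)-F_e(y)=n^{-1}\sum_{i=1}^n\varphi(X_i,Z_i,\Delta_i,y)+R_n(y),$$

*where*

$$\varphi(x,z,\delta,y)=\xi_e\Big(\frac{z-m(x)}{\sigma(x)},\delta,y\Big)-S_e(y)\eta(z,\delta|x)\gamma_1(y|x)-S_e(y)\zeta(z,\delta|x)\gamma_2(y|x),$$

*and $\sup_{y\le T}|R_n(y)|=O(\rho)$ almost surely, with*

$$\rho=a^2+n^{-1/2}\Big(\frac{(\log n)^5}{na^3}\Big)^{1/8}=o(n^{-1/2}).$$

COROLLARY 3.2. *Assume* (B1)–(B4). *The process $\mathbb G_n=n^{1/2}(\hat F_e-F_e)$ converges weakly on $(-\infty,T]$ to a centered Gaussian process with covariance $\mathbb E[\varphi(X,Z,\Delta,y)\varphi(X,Z,\Delta,y')]$.*

By Remark 2.1, these statements contain Theorem 3.1 and Corollary 3.2 of VKA.

### 3.2. The conditional distribution

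Let $\hat F(y|x)=\hat F_e((y-\hat m(x))/\hat\sigma(x))$. Call $x\in R_X$ *interior* if it is at distance at least $2a$ from both ends of $R_X$.

THEOREM 3.3. *Assume* (B1)–(B4) *and let $K$ be Lipschitz. Uniformly over interior $x$ and over $y$ with $e=(y-m(x))/\sigma(x)\le T$,*

$$\hat F(y|x)-F(y|x)=\frac{f_e(e)}{naf_X(x)}\sum_{i=1}^nK\Big(\frac{x-X_i}{a}\Big)\{\eta(Z_i,\Delta_i|x)+e\,\zeta(Z_i,\Delta_i|x)\}+O_P(n^{-1/2}).$$

REMARK 3.1. VKA state this application for all $x\in R_X$, with remainder $o_P((na)^{-1/2})$. We prove it only for interior $x$. At an endpoint, the kernel density estimator tends to a proper fraction of $f_X(x)$ by (A.3) below, so the normalization changes. The other results of this section carry no such restriction.

### 3.3. The bivariate distribution

Let $T_t\le m(t)+T\sigma(t)$ and put $e_t=(y\wedge T_t-m(t))/\sigma(t)$. Define

$$\hat F_T(x,y)=n^{-1}\sum_{i=1}^n\hat F(y\wedge T_{X_i}|X_i)I(X_i\le x),\qquad F_T(x,y)=\int_{-\infty}^xF_e(e_t)\,dF_X(t).$$

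THEOREM 3.4. *Assume* (B1)–(B4) *and let $t\mapsto T_t$ be Lipschitz. Uniformly in $x\in R_X$ and $y\in\mathbb R$,*

$$\hat F_T(x,y)-F_T(x,y)=n^{-1}\sum_{i=1}^ng_{x,y}(X_i,Z_i,\Delta_i)+o_P(n^{-1/2}),$$

*where*

$$\begin{aligned}
g_{x,y}(t,z,\delta)={}&\int_{-\infty}^x\varphi(t,z,\delta,e_s)\,dF_X(s)+\{\eta(z,\delta|t)+e_t\zeta(z,\delta|t)\}f_e(e_t)I(t\le x)\\
&+F_e(e_t)I(t\le x)-F_T(x,y).
\end{aligned}$$

This contains Theorem 3.5 of VKA.

## 4. Some auxiliary results

Put $b=(\log n/(na))^{1/2}$. Then $n^{-1}\log n=ab^2$ and $\rho=a^2+a^{1/4}b^{5/4}$. By (B1),

$$a^2\le b\le a,\qquad ab\le\rho,\qquad b^{3/2}\le\rho\le2b. \tag{4.1}$$

A bound holds *with high probability* (whp) if, for every $p$, its constant can be chosen so that it fails with probability $O(n^{-p})$. Polynomially many such bounds, with common constants, hold simultaneously whp. By the Borel–Cantelli lemma, they also hold almost surely for large $n$.

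Let $\chi_j$ be independent and centered. If $|\chi_j|\le c_j$, Hoeffding's inequality bounds $P(|\sum\chi_j|>t)$ by $2\exp(-t^2/(2\sum c_j^2))$. If $|\chi_j|\le w$ and $\sum\mathbb E\chi_j^2\le\nu$, Bernstein's inequality bounds it by $2\exp(-t^2/(2\nu+2wt/3))$. Both can be found in Hoeffding (1963). Thus, respectively, whp

$$\Big|\sum\chi_j\Big|\lesssim\Big(\log n\sum c_j^2\Big)^{1/2},\qquad \Big|\sum\chi_j\Big|\lesssim(\nu\log n)^{1/2}+w\log n.$$

The first lemma makes the second bound uniform over thresholds.

LEMMA 4.1. *Take at most $n$ independent triples $(A_j,B_j,\kappa_j)$, where $A_j,B_j$ have continuous distribution functions and $\kappa_j\in\{0,1\}$. Take constants $0\le w_j\le w$, and put $\chi_j=\kappa_j\{I(A_j\le t)-I(B_j\le s)\}$. Whp, for all $s,t\in[-\infty,\infty]$,*

$$\Big|\sum w_j(\chi_j-\mathbb E\chi_j)\Big|\lesssim\Big(w\log n\sum w_j\mathbb E|\chi_j|\Big)^{1/2}+w\log n.$$

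The second lemma is deterministic. Let $H$ be a continuous distribution function with $1-H(\tau)\ge c>0$, and let $H_1$ be a subdistribution function with $dH_1\le dH$. Put $\Lambda(y)=\int_{-\infty}^ydH_1/(1-H)$ and $S=1-F=e^{-\Lambda}$. Write $\|\cdot\|$ for the supremum norm on $(-\infty,\tau]$, and define

$$\mathcal L(D,D_1)(y)=S(y)\Big\{\frac{D_1(y)}{1-H(y)}+\int_{-\infty}^y\frac{D\,dH_1-D_1\,dH}{(1-H)^2}\Big\}. \tag{4.2}$$

This linear operator is bounded for $\|\cdot\|$. When $D_1(-\infty)=0$, integration by parts turns (4.2) into $S(y)\int_{-\infty}^y(dD_1+D\,d\Lambda)/(1-H)$. In particular, the function $\xi$ built from $F,H,H_1$ is

$$\xi(z,\delta,\cdot)=\mathcal L\big(I(z\le\cdot)-H,\ \delta I(z\le\cdot)-H_1\big). \tag{4.3}$$

LEMMA 4.2. *Let $\hat F$ be* (2.2) *for distinct points. Put $D=\sum w_jI(z_j\le\cdot)-H$ and $D_1=\sum w_j\delta_jI(z_j\le\cdot)-H_1$. Suppose that $\|D\|,\|D_1\|\le\theta$, where $0<\theta\le c/2$. Suppose also that $|D_1(t)-D_1(s)|\le\omega$ whenever $s\le t\le\tau$ and $F(t)-F(s)\le\theta$. Then, with constants depending only on $c$,*

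$$\|\hat F-F\|\lesssim\theta,\qquad\|\hat F-F-\mathcal L(D,D_1)\|\lesssim\theta^2+\omega.$$

The third lemma concerns the design. Part (iii) is analogous to Lemma 4.4 of Müller, Schick and Wefelmeyer (2004).

LEMMA 4.3. *Under* (B1), *the following hold whp.*

(i) *Every interval of length $a$ contains $O(na)$ design points, and $W_j(X_i)\lesssim(na)^{-1}$ for all $i,j$.*

(ii) *$\sum_jW_j(X_i)(X_j-X_i)=O(a^2)$ for all interior $X_i$.*

(iii) *$\sum_iW_j(X_i)=1+O(a)$ for all interior $X_j$.*

Unless stated otherwise, we now condition on a design with these properties, numbered so that $X_1<\dots<X_n$. Put $r_i=\rho$ if $X_i$ is interior and $r_i=a$ otherwise. Only $O(na)$ points are not interior, so

$$\rho\lesssim r_i\lesssim a,\qquad (b+r_i)^{3/2}\lesssim r_i,\qquad \sum_i r_i\lesssim n\rho. \tag{4.4}$$

Write $\eta_j=\eta(Z_j,\Delta_j|X_j)$ and $\zeta_j=\zeta(Z_j,\Delta_j|X_j)$, and set

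$$u_i=\frac{\hat m(X_i)-m(X_i)}{\sigma(X_i)},\qquad v_i=\frac{\hat\sigma(X_i)}{\sigma(X_i)}-1,$$

$$U_i=-\sum_jW_j(X_i)\eta_j,\qquad V_i=-\sum_jW_j(X_i)\zeta_j.$$

PROPOSITION 4.4. *Assume* (B1)–(B4). *Given the design, the pairs $(\eta_j,\zeta_j)$ are independent, centered and uniformly bounded. Whp, for all $i$,*

$$u_i=U_i+O(r_i),\qquad v_i=V_i+O(r_i),\qquad |U_i|+|V_i|\lesssim b.$$

This is a version of Propositions 4.8 and 4.9 of VKA at the design points, with allowance for boundary bias.

## 5. Proofs of main results

PROOF OF THEOREM 3.1. All random bounds below hold whp.

*Step 1: deleting a fold.* Let $(\kappa_i,L,l)$ be either $(1,H_e,h_e)$ or $(\Delta_i,H_{e1},h_{e1})$. We claim that, uniformly in $y\in\mathbb R$,

$$n^{-1}\sum_i\kappa_i\{I(\hat E_i\le y)-I(E_i\le y)\}=n^{-1}\sum_il(y|X_i)(U_i+yV_i)+O(\rho). \tag{5.1}$$

Divide the indices into $k=\lceil(ab)^{-1/2}\rceil$ folds according to their residues modulo $k$. Let $U_i^\circ,V_i^\circ$ be the sums $U_i,V_i$ with all terms from the fold of $i$ deleted. The nonzero terms of these sums lie among $O(na)$ consecutive indices, and $k\le na$. So we delete $O(na/k)$ nonzero terms, each of size $O((na)^{-1})$. By Hoeffding's inequality,

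$$|U_i-U_i^\circ|+|V_i-V_i^\circ|\lesssim bk^{-1/2}\le\rho. \tag{5.2}$$

Now $\hat E_i\le y$ means $E_i\le y+u_i+yv_i$. For a large constant $M$, put

$$t_i^\pm(y)=y+U_i^\circ+yV_i^\circ\pm Mr_i(1+|y|).$$

Proposition 4.4 and (5.2) give $|U_i^\circ|,|V_i^\circ|\le Mb$ and

$$I(E_i\le t_i^-(y))\le I(\hat E_i\le y)\le I(E_i\le t_i^+(y))\quad\text{for all }i,y. \tag{5.3}$$

It therefore suffices to prove (5.1), for each sign, with the summands on the left replaced by

$$\chi_i=\kappa_i\{I(E_i\le t_i^\pm(y))-I(E_i\le y)\}.$$

Fix a fold $\mathcal I$ and condition also on the observations outside it. This fixes $U_i^\circ,V_i^\circ$ for $i\in\mathcal I$, and we may assume that they are at most $Mb$ in absolute value. Each $t_i^\pm$ is then a fixed increasing bijection of $\mathbb R$, while the pairs $(E_i,\Delta_i)$, $i\in\mathcal I$, remain independent with unchanged laws. By (2.4), (4.4) and (B4),

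$$\mathbb E\chi_i=l(y|X_i)(U_i^\circ+yV_i^\circ)+O(r_i),\qquad \mathbb E|\chi_i|=|\mathbb E\chi_i|\lesssim b+r_i.$$

Apply Lemma 4.1 with unit weights, $A_i=(t_i^\pm)^{-1}(E_i)$ and $B_i=E_i$. This gives

$$\sup_y\Big|\sum_{i\in\mathcal I}(\chi_i-\mathbb E\chi_i)\Big|\lesssim\Big(\log n\sum_{i\in\mathcal I}(b+r_i)\Big)^{1/2}+\log n.$$

We add these bounds over the folds, for which no independence between folds is needed. Since $\sum_i(b+r_i)\lesssim nb$, the Cauchy–Schwarz inequality bounds the total by a multiple of

$$(knb\log n)^{1/2}+k\log n\lesssim n\big(a^{1/4}b^{5/4}+a^{1/2}b^{3/2}\big)\lesssim n\rho.$$

By (5.2) and (4.4), the average of the conditional means $\mathbb E\chi_i$ is the right side of (5.1). This proves the claim.

*Step 2: removing the kernel.* For $p\le n$,

$$\sum_{i\le p}(U_i+\eta_i)=\sum_jc_j\eta_j,\qquad c_j=I(j\le p)-\sum_{i\le p}W_j(X_i).$$

If $X_j$ is interior and $|X_j-X_p|>a$, the last sum contains all the nonzero $W_j(X_i)$ when $j\le p$, and none when $j>p$. Then $c_j=O(a)$ by Lemma 4.3(iii). The other $O(na)$ coefficients are $O(1)$ by Lemma 4.3(i). Hence $\sum c_j^2\lesssim na$, and Hoeffding's inequality bounds all $n$ partial sums by a multiple of $(na\log n)^{1/2}=nab\le n\rho$.

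Write TV for total variation. Summation by parts gives, simultaneously for all functions $g$ on $R_X$,

$$\Big|n^{-1}\sum_ig(X_i)(U_i+\eta_i)\Big|\lesssim\rho\,\{\sup|g|+\mathrm{TV}(g)\}. \tag{5.4}$$

The same holds for $V_i+\zeta_i$. By (B4), the functions $l(y|\cdot)$ and $yl(y|\cdot)$ are bounded and Lipschitz uniformly in $y$. Therefore

$$n^{-1}\sum_il(y|X_i)(U_i+yV_i)=-n^{-1}\sum_il(y|X_i)(\eta_i+y\zeta_i)+O(\rho). \tag{5.5}$$

*Step 3: the product limit.* We apply Lemma 4.2 to the $(\hat E_i,\Delta_i)$, with $(H,H_1)=(H_e,H_{e1})$ and $\tau=T$. By (2.3), $F=F_e$ on $(-\infty,T]$. Ties cause no difficulty. They can be separated, in the prescribed order, by lowering residuals by arbitrarily small amounts. This preserves $\hat F_e(y)$ at any given $y$, and it preserves (5.3) if $M$ was chosen one unit larger than necessary.

By (5.1),

$$D=D^0+Q+O(\rho),\qquad D_1=D_1^0+Q_1+O(\rho).$$

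Here $D^0,D_1^0$ are the centered empirical (sub)distribution functions of the $(E_i,\Delta_i)$, and $Q,Q_1$ are the left side of (5.5) for $l=h_e$ and $l=h_{e1}$. All four functions are $O(b)$. For $Q,Q_1$ this follows from Proposition 4.4. For $D^0,D_1^0$ it follows from Lemma 4.1, used unconditionally with weights $1/n$.

Consider an interval of $F_e$-measure $O(b)$. Over it, the increment of $D_1^0$ is $O((b\log n/n)^{1/2})=O(b^{3/2})$, by Lemma 4.1 and (2.3). The increment of $Q_1$ is $O(b\cdot b^{1/2})$, by (2.5). So Lemma 4.2 applies with $\theta$ a multiple of $b$ and $\omega\lesssim\rho$. Since $\mathcal L$ is bounded,

$$\hat F_e-F_e=\mathcal L(D^0,D_1^0)+\mathcal L(Q,Q_1)+O(\rho).$$

By (4.3), the first term is $n^{-1}\sum_i\xi_e(E_i,\Delta_i,\cdot)$. By (5.5) and the definitions of $\gamma_1,\gamma_2$, the second is

$$-n^{-1}\sum_iS_e\,\{\eta_i\gamma_1(\cdot|X_i)+\zeta_i\gamma_2(\cdot|X_i)\}+O(\rho).$$

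Thus $\sup_{y\le T}|R_n(y)|\lesssim\rho$ whp, and hence almost surely for large $n$. □

In the rest of this section, probabilities are unconditional.

PROOF OF COROLLARY 3.2. The function $\varphi$ is bounded and centered, so the finite-dimensional distributions converge. It remains to prove asymptotic equicontinuity for the totally bounded semimetric $d(s,t)=|H_e(t)-H_e(s)|$.

We have $dF_e\lesssim dH_e$ on $(-\infty,T]$. By (4.2), an increment of $\mathcal L(D,D_1)$ is therefore at most a multiple of

$$|D_1(t)-D_1(s)|+(\|D\|+\|D_1\|)\,d(s,t).$$

Donsker's classical theorem for empirical distribution functions now takes care of $n^{1/2}\mathcal L(D^0,D_1^0)$.

By the same bound and (2.5), the other terms of $\varphi$ have increments $O(d(s,t)^{1/2})$. They are centered, so the increments of their normalized sum have fourth moment $O(d(s,t)^2)$. Continuous processes on a compact interval that start at zero and satisfy such a bound are tight [Billingsley (1968), Theorem 12.3]. We apply this in the time scale $H_e$. □

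PROOF OF THEOREM 3.3. Fix $T'>T$ with $H_e(T')<1$, and use the preceding results on $(-\infty,T']$. There $(1+|y|)f_e$ and $(1+y^2)|f_e'|$ are bounded, by (2.3) and (B4). Suppose that $e\le T$, $|u|+|v|\le\theta\to0$ and $\hat e=(e-u)/(1+v)$. Then $\hat e\le T'$ and, as in (2.4),

$$\hat F_e(\hat e)=F_e(e)+n^{-1/2}\mathbb G_n(\hat e)-f_e(e)(u+ev)+O(\theta^2). \tag{5.6}$$

Expansion (A.5) in the Appendix is a deterministic consequence of two facts: (A.3) for $K(s)$ and $sK(s)$, and the bound of Lemma 4.1 with weights $W_j(x)$. Both hold whp on a fixed grid of mesh $n^{-3}$. They extend to all $x$, because $K$ is Lipschitz: between neighboring grid points, the normalized kernel sums and the weight vector (in $\ell^1$) change by $O(n^{-2})$.

Hence (A.5) holds for all interior $x$ with $r=\rho$, and its sums are $O(b)$. By (A.3), replacing the denominator of $W_j(x)$ by $naf_X(x)$ changes these sums by $O(ab)$. Substitute in (5.6), with $\theta\lesssim b$ and $\sup|\mathbb G_n|=O_P(1)$. □

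PROOF OF THEOREM 3.4. Use (5.6) with $(e,u,v)=(e_{X_i},u_i,v_i)$. We have $d(\hat e,e)\lesssim a$ by (2.4). Equicontinuity of $\mathbb G_n$, Proposition 4.4 and (4.4) give

$$\hat F_T(x,y)=n^{-1}\sum_{X_i\le x}\big\{F_e(e_{X_i})-f_e(e_{X_i})(U_i+e_{X_i}V_i)+n^{-1/2}\mathbb G_n(e_{X_i})\big\}+o_P(n^{-1/2}).$$

Almost everywhere, $|\partial e_t/\partial t|\lesssim1+|e_t|$. Thus $f_e(e_t)$, $e_tf_e(e_t)$ and $H_e(e_t)$ are bounded and Lipschitz in $t$, uniformly in $y$. Multiplying by $I(t\le x)$ keeps the variation bounded, so (5.4) lets us replace $U_i,V_i$ by $-\eta_i,-\zeta_i$.

For the last term, let $\hat F_X$ be the empirical distribution function of the design. Cut $R_X$ into $p$ equal intervals and approximate $\mathbb G_n(e_t)$ by a constant on each. Uniformly in $x,y$, for some constant $M$,

$$\Big|\int_{-\infty}^x\mathbb G_n(e_t)\,d(\hat F_X-F_X)(t)\Big|\lesssim\sup_{d(s,s')\le M/p}|\mathbb G_n(s)-\mathbb G_n(s')|+p\sup|\mathbb G_n|\sup|\hat F_X-F_X|.$$

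Letting $n\to\infty$ and then $p\to\infty$ shows that the left side is $o_P(1)$. Finally, insert Theorem 3.1 in $\int_{-\infty}^x\mathbb G_n(e_t)\,dF_X(t)$. □

## APPENDIX

### Results needed for Theorem 3.1

PROOF OF LEMMA 4.1. We may take $w=1$. Choose a grid of at most $2n+1$ points, including $\pm\infty$, such that $\sum_j\{P(A_j\le t)+P(B_j\le t)\}$ increases by at most one between neighbors. Bernstein's inequality gives the bound for all pairs of grid points.

Each $\chi_j$ is increasing in $t$ and decreasing in $s$. For any $(s,t)$ there are therefore two pairs of grid points whose variables satisfy $\chi_j^-\le\chi_j\le\chi_j^+$ and $\sum\mathbb E(\chi_j^+-\chi_j^-)\le2$. Passing from $\chi_j$ to $\chi_j^\pm$ changes both $\sum w_j\mathbb E\chi_j$ and $\sum w_j\mathbb E|\chi_j|$ by at most two. The term $\log n$ absorbs this change. □

PROOF OF LEMMA 4.2. Let $g$ be left continuous and $A$ right continuous, both of bounded variation, with $A(-\infty)=0$. Integration by parts gives

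$$\Big\|\int_{-\infty}^{\cdot}g\,dA\Big\|\le\|A\|\{\|g\|+\mathrm{TV}(g)\}. \tag{A.1}$$

Write $\hat H=H+D$, $\hat H_1=H_1+D_1$ and $\hat S=1-\hat F$, and denote left limits by a subscript minus. By (2.2), $d\hat S=-\hat S_-\,d\hat H_1/(1-\hat H_-)$. Also $d(1/S)=d\Lambda/S$ and $d\hat H_1-(1-\hat H_-)\,d\Lambda=dD_1+D\,d\Lambda$. The product rule for $\hat S/S$ now yields the Duhamel equation

$$\hat F(y)-F(y)=S(y)\int_{-\infty}^yq\,(dD_1+D\,d\Lambda),\qquad q=\frac{\hat S_-}{S(1-\hat H_-)}. \tag{A.2}$$

The function $q$ is a product of three bounded monotone functions, so (A.1) gives $\|\hat F-F\|\lesssim\theta$. Hence $g=q-1/(1-H)$ satisfies $\|g\|\lesssim\theta$ and $\mathrm{TV}(g)\lesssim1$, and

$$\hat F-F-\mathcal L(D,D_1)=S\int_{-\infty}^{\cdot}g\,dD_1+O(\theta^2).$$

Cut $(-\infty,\tau]$ into $O(1/\theta)$ intervals of $F$-measure at most $\theta$. Let $A$ be the right-continuous step function that agrees with $D_1$ at their endpoints. Then $\|D_1-A\|\le\omega$ and $\mathrm{TV}(A)\lesssim\omega/\theta$. The integral of $g$ against $D_1-A$ is $O(\omega)$ by (A.1). Its integral against $A$ is bounded by $\|g\|\,\mathrm{TV}(A)\lesssim\omega$. □

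PROOF OF LEMMA 4.3. Let $g$ be bounded and vanish outside $[-1,1]$. For fixed $x\in R_X$, the variable $g((x-X_j)/a)$ has mean $a\int g(s)f_X(x-as)\,ds$ and second moment $O(a)$. Bernstein's inequality, $b\le a$ and the Lipschitz property of $f_X$ give, whp,

$$\frac1{na}\sum_jg\Big(\frac{x-X_j}a\Big)=f_X(x)\int g(s)I(x-as\in R_X)\,ds+O(a). \tag{A.3}$$

Conditioning on $X_i$ shows that this also holds at every $x=X_i$, since the term $j=i$ contributes only $O((na)^{-1})$.

The choice $g=I_{[-1,1]}$ gives the count in (i). The domain of integration contains $[-1,0]$ or $[0,1]$, and both have positive $K$-mass because $K$ has mean zero. So $g=K$ gives the bound on the weights.

At distance at least $a$ from the ends of $R_X$, the integral in (A.3) is $\int g$. Taking $g(s)=sK(s)$ gives (ii). If $X_j$ is interior and $|X_i-X_j|\le a$, the denominator of $W_j(X_i)$ is $naf_X(X_j)(1+O(a))$. Taking $g(s)=K(-s)$ and $x=X_j$ shows that the sum of the numerators over $i$ has the same form. This proves (iii). □

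PROOF OF PROPOSITION 4.4. Fix $x=X_i$ and write $r=r_i$ and $W_j=W_j(x)$. We suppress the argument $x$ in $m,\sigma,F,H,H_1,\tilde F$. Put $\alpha=m+q_0\sigma$ and $\tau=m+q_1\sigma$. By (B2), $1-H(\tau)$ is bounded away from zero and $J(F)$ vanishes outside $[\alpha,\tau]$. Hence $\eta$ and $\zeta$ are bounded, and (4.3) shows that $\eta_i,\zeta_i$ are centered. Independence is clear. Since $\sum W_j^2\lesssim(na)^{-1}$, Hoeffding's inequality gives $|U_i|+|V_i|\lesssim b$.

*The Beran estimator.* Let $\bar H=\sum W_jH(\cdot|X_j)$ and $\bar H_1=\sum W_jH_1(\cdot|X_j)$. Taylor's formula, (B3) and Lemma 4.3(ii) give

$$\|\bar H-H\|+\|\bar H_1-H_1\|\lesssim\Big|\sum W_j(X_j-x)\Big|+a^2\lesssim r. \tag{A.4}$$

Apply Lemma 4.1 with $A_j=B_j=Z_j$ and weights $W_j$, so that $w\log n\lesssim b^2$. Together with (A.4), it gives $\|D\|,\|D_1\|\le\theta$, where $\theta$ is a multiple of $b+r$.

An interval of $F$-measure at most $\theta$ has $\bar H_1$-measure $O(\theta)$, by $dH_1\le dF$ and (A.4). Over such an interval, the same lemma and (A.4) bound the increment of $D_1$ by a multiple of $b\theta^{1/2}+b^2+r$. This is $O(r)$ by (4.4). Lemma 4.2 and (4.3) now give

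$$\|\tilde F-F\|\lesssim\theta,\qquad\Big\|\tilde F-F-\sum W_j\xi(Z_j,\Delta_j,\cdot|x)\Big\|\lesssim r.$$

*Location and scale.* Let $\Psi(p)=\int_0^pJ$, and let $G$ be $F$ or $\tilde F$. For large $n$ we have $G(\alpha)<s_0$ and $G(\tau)>s_1$. Since $G^{-1}(s)\le t$ is equivalent to $s\le G(t)$, Fubini's theorem gives, for smooth $\phi$,

$$\int_0^1\phi(G^{-1}(s))J(s)\,ds=\phi(\tau)-\int_\alpha^\tau\phi'(t)\Psi(G(t))\,dt.$$

Because $J$ is Lipschitz, replacing $F$ by $\tilde F$ changes this quantity by

$$-\int_\alpha^\tau\phi'J(F)(\tilde F-F)\,dt+O(\theta^2).$$

Put $u=(\hat m(x)-m)/\sigma$ and $v=\hat\sigma(x)/\sigma-1$. For $\phi(t)=(t-m)/\sigma$ the change is $u$. For $\phi(t)=(t-m)^2/(2\sigma^2)$ it is $v+(u^2+v^2)/2$. Both changes are $O(\theta)$ and $v\ge-1$, so $|u|+|v|\lesssim\theta$. As $\theta^2\lesssim r$,

$$u=-\sum W_j\eta(Z_j,\Delta_j|x)+O(r),\qquad v=-\sum W_j\zeta(Z_j,\Delta_j|x)+O(r). \tag{A.5}$$

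*Replacing $x$ by $X_j$.* Move $x$ to $x'$, where $|x'-x|\le a$. By (B3), $H$ and $H_1$ change by $O(a)$. By (A.1), so do the integrals $\int_{-\infty}^t(1-H)^{-p}\,dH_1$ for $p=1,2$ and $t\le\tau$. Hence so do $F(t)$ and $\xi(z,\delta,t)$. In particular $J(F(\cdot|x'))$ still vanishes outside $[\alpha,\tau]$, and $\eta$ and $\zeta$ change by $O(a)$, uniformly in $(z,\delta)$.

The terms of $\sum W_j\{\eta(Z_j,\Delta_j|x)-\eta_j\}$ are thus independent and $O(aW_j)$. By Hoeffding's inequality, the sum lies within $O(ab)=O(r)$ of its mean. By (4.3) and (A.4), that mean is

$$\sigma^{-1}\int_\alpha^\tau J(F)\,\mathcal L(\bar H-H,\bar H_1-H_1)\,dt=O(r).$$

With (A.5) this gives $u_i=U_i+O(r_i)$. Inserting the bounded factor $(t-m)/\sigma$ in the last integral gives $v_i=V_i+O(r_i)$ in the same way. □
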